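# A Two-Thirds Law for Controlled Islanding of Lossless Power Networks with Provable Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fault in a power network can start a cascade in which each tripped line overloads others. Controlled islanding interrupts the cascade by opening lines on purpose, but every opening is itself a new disturbance. In this paper, we determine how much of a network must be given up, in the worst case, for all islands to resynchronize. We consider the nonlinear lossless swing equations with arbitrary topology and inertias, positive dampings, a common angle limit, and instantaneous switching. Let η, σ, and ε be the transient energy, base loading, and power mismatch, each relative to line capacity. We give a feedback rule that keeps every line in service within its limit, synchronizes every island, and opens at most a fraction η + σ² + ε^{2/3} of the capacity, up to polylogarithmic factors in the network size and the inertia and damping ratios. We prove that each of the three terms is necessary in the worst case for every switching strategy. If lines may be opened only between islands, the worst-case fraction becomes η^{1/2} + σ + ε^{1/2}, up to factors of the same kind.**

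## I. Introduction

Power grids protect their lines by disconnecting those that are overstressed. A disconnection redirects power and excites the generators, and the resulting swings may overstress further lines. Controlled islanding is a defense against such cascades, in which the operator separates the grid into parts that can synchronize on their own.

Choosing the separation is difficult for two reasons. First, a cut changes the power balance on both of its sides, so it may force further cuts. Second, the islands must survive the transient. The energy of a large network can far exceed the energy needed to trip one line, and then a single invariant sublevel set certifies nothing.

Cheng, Niu, Clark, and Poovendran [1] called for islanding methods that have both the guarantees of energy functions and the speed of heuristics. They encoded Lyapunov conditions in a supermodular objective and searched over partitions. This leaves open whether stable islands of small cost exist at all, and how their cost depends on the disturbance.

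This paper answers that question, in the worst case, for the lossless swing equations. The cost is the fraction of line capacity that is opened. The idea is to split an island whenever its angles spread over a range $R$, and to use the energy function as a budget for the entire cascade. Ignoring logarithms, a relative mismatch $\varepsilon$ can then supply energy $\varepsilon R$ per unit of capacity, which pays for all overloaded lines. The same energy bounds the cost of the splits by $\sqrt{\varepsilon R}/R$. The two costs balance at $\varepsilon^{2/3}$.

The contributions are listed below. The parameters $\eta,\sigma,\varepsilon$ are defined in Section IV-A. The factor $\Lambda$ is $O(\log n)$ for $n$ nodes when the ratios between dampings, and between positive inertias, are polynomially bounded.

- We give a feedback rule that stabilizes every island and opens a fraction
$$O\big(\eta+(\Lambda^4\sigma)^2+(\Lambda^4\varepsilon)^{2/3}\big)$$
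of the capacity, with a constant that depends only on the angle limit. It uses exact angle measurements and at most $n-1$ splits, each found by sorting.
- When lines may be opened only between islands, as in [1], we obtain $O(\Lambda^2\sqrt\eta+\Lambda^6\sigma+\Lambda^3\sqrt\varepsilon)$. For the first-order generator model of [1], one partition at time zero achieves this bound.
- We prove matching worst-case lower bounds, up to the powers of $\Lambda$. The exponent $2/3$ is optimal even for unit capacities and degree at most four.
- We show that line protection alone can lose a constant fraction of a network on which the loss of our rule tends to zero.

Section II discusses related work. Section III gives the model and background on sweep cuts. Section IV states the problem and proves the upper bounds. Section V proves the lower bounds. Section VI studies a cascade without islanding. Section VII concludes.

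## II. Related Work

Islands have been selected by slow coherency [2], mixed-integer programming [3], and submodular optimization with steady-state constraints [4]. Transient stability enters the optimization through an energy criterion in [5], and through Lyapunov conditions in [1]. The recent extension [6] adds costs for removed edges and a reconnection stage. These methods optimize over a given instance. They do not bound the cost of stability in terms of the disturbance.

Energy functions certify transient stability for a fixed topology [7]–[9]. DeMarco [10] and Yang and Motter [11] constructed energy functions that also describe line failures, and these are the closest precedents for our energy accounting. Cascades in the swing equations were simulated in [12], and a distributed controller for them was tested in [13]. Cascade control with guarantees has been developed for DC or linearized models with adjustable injections [14]–[16]. To our knowledge, no earlier work determines the worst-case loss of capacity under switching control of the nonlinear dynamics.

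We borrow several ideas. Sorting rotor angles to find separating machines is standard in transient stability assessment [17]. Lemma 2 is the region-growing argument of [18], [19], and Lemma 3 charges cuts to their smaller sides, as in recursive clustering [20]. Lemma 4 uses the proof of Doob's maximal inequality. Paying for broken elements with stored energy goes back to Griffith's theory of fracture [21]. The main new steps are a bound on the work done during an entire sequence of splits (Lemmas 5 and 6) and the lower bounds.

## III. Preliminaries

This section describes the dynamics and the permitted control actions. It then gives the graph partitioning tools.

### A. System and Islanding Model

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. Line $e$ has capacity $\Gamma_e>0$. Node $i$ has inertia $M_i\ge0$, damping $D_i>0$, and constant injection $p_i$. A quantity evaluated on a set denotes its sum over that set. We write $C=\Gamma(E)>0$ for the total capacity and $d_i$ for the capacity incident to $i$.

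The angles are real numbers and obey the structure-preserving model [7],

$$M_i\ddot\theta_i+D_i\dot\theta_i=p_i-\sum_{j\in N_t(i)}\Gamma_{ij}\sin(\theta_i-\theta_j),\qquad(1)$$

where $N_t(i)$ contains the nodes joined to $i$ by lines in service at time $t$. The case $M_i=0$, $D_i=1$ is the generator model of [1]. We orient each line $e=(i,j)$ and write $\theta_e=\theta_i-\theta_j$. We fix an angle limit $\gamma\in(0,\pi/2)$ and assume $|\theta_e(0)|\le\gamma$ for all $e$. Lines that tripped during the fault are not part of $E$.

A *strategy* opens lines permanently, at any times $t\ge0$. Openings are instantaneous and preserve the angles and the speeds of nodes with inertia. The *islands* are the connected components of the lines in service. The *loss* $\lambda$ is the total capacity ever opened, divided by $C$.

A strategy is *safe* if, for every $t\ge 0$, each line left in service after the actions at time $t$ has $|\theta_e(t)|<\gamma$. It is *valid* if, at all times, every opened line joins two different islands. The latter is the notion of islanding used in [1].

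*Lemma 1:* Under a safe strategy, every final island $S$ synchronizes. Its speeds converge to $\omega_S=p(S)/D(S)$, and its angle differences converge to a solution of

$$\sum_{j\in N_\infty(i)}\Gamma_{ij}\sin(\theta_i-\theta_j)=p_i-D_i\omega_S\quad(i\in S)\qquad(2)$$

with $|\theta_e|\le\gamma$ on the lines in service.

*Proof:* After the last opening, let $w_i=\theta_i-\omega_St$. On $S$, the function

$$\tfrac12\sum_iM_i\dot w_i^2+\sum_e\Gamma_e(1-\cos\theta_e)-\sum_i(p_i-D_i\omega_S)w_i$$

is invariant under a common shift of the angles and has derivative $-\sum_iD_i\dot w_i^2$. Safety bounds the angle differences, so the speeds are bounded too. By LaSalle's principle, the state approaches the set of solutions of (2) with $\dot w=0$. Two such solutions satisfy $\sum_e\Gamma_e(\sin\theta_e-\sin\theta'_e)(\theta_e-\theta'_e)=0$, and hence agree up to a shift. ■

Opening every line is safe, so the difficulty lies in keeping the loss small. Our bounds use

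$$\Lambda=1+\ln\max\{n,\ D(V)/D_{\min},\ M(V)/M_{\min}\}.$$

Here $M_{\min}$ is the smallest positive inertia, and the last ratio is omitted if $M(V)=0$.

### B. Background on Sweep Cuts

Our algorithms maintain a partition of $V$ into *cells*, with no line in service between different cells. A cell need not be connected. A *split* replaces a cell by two nonempty parts and opens the lines between them. There are at most $n-1$ splits, and any two cells ever formed are nested or disjoint. We write $\partial A$ for the lines in service with exactly one end in $A$.

The *spread* of a vector $\phi$ on a cell $S$ is $\max_S\phi-\min_S\phi$. Suppose that it is at least $R>0$. Define

$$y_1=\max_S\phi,\qquad y_0=y_1-R/2,\qquad A_y=\{i\in S:\phi_i>y\}.$$

After replacing $\phi$ by $-\phi$ if necessary, we have $|A_{y_0}|\le|S|/2$. For $y\in[y_0,y_1)$, let

$$b(y)=\int_y^{y_1}\Gamma(\partial A_u)\,du=\sum_e\Gamma_e\,\xi_e(y).\qquad(3)$$

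The sum is over the lines in service in $S$, and $\xi_e(y)$ is the length of the part above $y$ of the interval between the end values of $e$. Thus $\xi_e(y)\le|\phi_e|$, and $\xi_e(y)=0$ unless $e$ meets $A_y$.

*Lemma 2:* There is $y\in[y_0,y_1)$ with

$$\Gamma(\partial A_y)\le\frac{2\Lambda}{R}\left(b(y)+\frac{b(y_0)}n\right).\qquad(4)$$

*Proof:* If $b(y_0)=0$, all these cuts are empty. Otherwise, failure of (4) for all $y$ would give

$$\ln(n+1)=\int_{y_0}^{y_1}\frac{-b'(y)}{b(y)+b(y_0)/n}\,dy>\Lambda,$$

which is false. ■

A *sweep split* separates such a set $A_y$, called its *small side*, from $S$. Since $b$ is nonincreasing, it suffices to test $y_0$ and the values $\phi_i$. This takes one sort and one pass over the lines.

*Lemma 3:* Consider any sequence of splits. Suppose that $b(y_0)\le\beta$ at each sweep split, and that the values $b(y)$ sum to at most $\beta$ over every family of sweep splits with disjoint small sides. Then the sweep splits open capacity at most $3\Lambda^2\beta/R$.

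*Proof:* Group the small sides by $\lfloor\log_2|A_y|\rfloor$. There are at most $\log_2n$ groups. Nested small sides differ in size by a factor of at least two, so the sets in each group are disjoint. Summing (4) gives at most $(2\Lambda/R)(\log_2n+1)\beta\le3\Lambda^2\beta/R$. ■

## IV. Problem Formulation

We first define the severity of a disturbance. We then construct islanding strategies and bound their loss.

### A. Problem Statement

*Definition 1:* Let $\eta,\sigma\in[0,1]$ and $\varepsilon\in(0,1]$. A network with an initial state has *severity* $(\eta,\sigma,\varepsilon)$ if

$$W:=\tfrac12\sum_iM_i\dot\theta_i(0)^2+\sum_e\Gamma_e(1-\cos\theta_e(0))\le\eta C,$$

and there is a flow $f_{ij}=-f_{ji}$ on $E$ such that

$$|f_e|\le\sigma\Gamma_e,\qquad\sum_i|r_i|\le\varepsilon C,\qquad\text{where } r_i=p_i-\sum_jf_{ij}.$$

One may take $f$ to be the pre-fault power flow. Then $\sigma$ bounds the pre-fault loading, and $r$ consists of the injections and line flows changed by the fault. One may also take $f=0$ and $\sigma=0$.

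*Problem 1:* Determine the smallest loss that a safe strategy can guarantee for all networks of a given severity, and find an efficient strategy that attains it.

### B. Islanding Framework

The proposed rule has one parameter $R>0$.

**Algorithm 1** Spread-limiting islanding

```
1: Start with the single cell V
2: for every time t ≥ 0 do
3:     while θ(t) has spread at least R on some cell S do
4:         Apply a sweep split to S with φ = θ(t)
5:     end while
6:     while some line e in service has |θ_e(t)| = γ do
7:         Open e
8:     end while
9: end for
```

In the *isolating variant*, step 7 instead splits off, as a singleton cell, the end of $e$ with the smaller $d_i$. This variant is valid because it opens lines only through splits.

Both versions take at most $n-1+|E|$ actions. After the actions at any instant, all spreads and line angles are strictly below their thresholds. Hence the trajectory is well defined for all time, and the strategy is safe. In the analysis, simultaneous actions are counted one at a time, in the order of execution.

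We start with the imbalance that openings can create. For a complete run with loss $\lambda$, define

$$\rho_i=|r_i|+\sigma\!\!\sum_{j:\,(i,j)\text{ ever opened}}\!\!\Gamma_{ij},\qquad h_i=\max_{S\ni i}\frac{\rho(S)}{D(S)},\qquad\mu_i=\rho_i+D_ih_i,$$

where the maximum is over all cells ever formed that contain $i$.

*Lemma 4:* For any sequence of splits and openings,

$$\rho(V)\le(\varepsilon+2\sigma\lambda)C,\qquad\mu(V)\le2\Lambda\rho(V).$$

At every stage, $|p(A)|\le\rho(A)+\sigma\Gamma(\partial A)$ for all $A\subseteq V$. In particular, $|p(S)|\le\rho(S)$ for every cell or island $S$.

*Proof:* The first bound is immediate. The bound on $p(A)$ holds because $p(A)$ equals $r(A)$ plus the flow $f$ on the original lines leaving $A$.

For $y>0$, the set $\{i:h_i>y\}$ is the disjoint union of the maximal cells with $\rho(S)>yD(S)$. Its damping is therefore at most $\rho(V)/y$. Also $h_i\le\rho(V)/D_{\min}$. Hence

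$$\sum_iD_ih_i\le\int_0^{\rho(V)/D_{\min}}\min\{D(V),\rho(V)/y\}\,dy\le\Lambda\rho(V).$$

Adding $\rho(V)$ gives the bound on $\mu(V)$. ■

Cells drift apart without bound, so we measure energy in a separate moving frame for each cell. Define the reference speed $v_S$ by

$$M(S)\dot v_S+D(S)v_S=p(S).\qquad(5)$$

If $M(S)=0$, this determines the constant $v_S$. Otherwise, $v_S$ starts from the reference speed of the parent cell, or from zero if $S=V$. In either case it moves monotonically toward $p(S)/D(S)$. By induction over splits,

$$|v_S(t)|\le h_i\quad\text{for all }i\in S.\qquad(6)$$

For $i$ in the current cell $S$, let

$$z_i=p_i-\sum_{j\in N_t(i)}f_{ij},\qquad x_i=D_iv_S+M_i\dot v_S,\qquad g_i=z_i-x_i.$$

Since $z(S)=p(S)=x(S)$, the residual force $g$ sums to zero on every cell. The next lemma shows that its total variation is small, even though there may be $n-1$ splits.

*Lemma 5:* Let $J$ be the initial value of $\|g\|_1$ plus the total variation of $g$, in the $\ell_1$ norm, over the whole run. Then $J\le22\Lambda^2\rho(V)$.

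*Proof:* Initially $z=r$, and opening $e$ changes $z$ by at most $\sigma\Gamma_e$ at each end. Thus $z$ contributes at most $\rho(V)$. It remains to treat $x$, whose initial norm is $|p(V)|$.

Let $q_S=M(S)\dot v_S$. Between splits, $q_S$ decays monotonically to zero. By (5), the variation of $x$ on $S$ is then at most twice the decrease of $|q_S|$.

Consider a split of $S$ into $A$ and $A'$, and let $\delta=p(A)-x(A)$ just before it. The jumps of $x_i$ on $A$ have a common sign. Indeed, only $\dot v$ jumps if $M(A)>0$, and only the term $D_iv$ is present if $M(A)=0$. These jumps sum to $\delta$. In the same way, the jumps on $A'$ have a common sign and sum to $-\delta$. So $x$ jumps by $2|\delta|$ in norm.

Moreover, $|q_A|\le M(A)|\dot v_S|+|\delta|$, and likewise for $A'$. Hence $\sum_S|q_S|$, which starts at no more than $|p(V)|$, increases by at most $2|\delta|$. Combining these facts gives

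$$J\le\rho(V)+3|p(V)|+6\sum_{\text{splits}}|\delta|.\qquad(7)$$

If $M(S)>0$, then (5) gives

$$\delta=\frac{M(A')}{M(S)}\big(p(A)-D(A)v_S\big)-\frac{M(A)}{M(S)}\big(p(A')-D(A')v_S\big).$$

By Lemma 4 and (6),

$$|\delta|\le\frac{M(A')}{M(S)}\mu(A)+\frac{M(A)}{M(S)}\mu(A').$$

This charges node $i$ the amount $\mu_i$ times the fraction of inertia that its cell loses. Since $1-u\le\ln(1/u)$, these fractions sum to at most $\ln(M(V)/M_{\min})$ while the inertia remains positive. At most one further split takes it to zero. The total charge to $i$ is at most $\Lambda\mu_i$.

If $M(S)=0$, then $\delta=\big(D(A')p(A)-D(A)p(A')\big)/D(S)$. The same argument, with damping in place of inertia, charges $i$ at most $\Lambda\rho_i$ in total. Therefore

$$\sum|\delta|\le\Lambda\mu(V)+\Lambda\rho(V)\le3\Lambda^2\rho(V).$$

Substituting this and $|p(V)|\le\rho(V)$ in (7) completes the proof. ■

We now bound the energy in the lines. To apply Lemma 3, we must be able to observe different parts of the network at different times.

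Fix $T\ge0$ and a possibly empty family of sweep splits, at times $t_k\le T$, with disjoint small sides $A_k$. Set $\tau_i=t_k$ for $i\in A_k$, and $\tau_i=T$ for all other nodes. For $e=(i,j)$, let $\tau_e$ be the minimum of $\tau_i$, $\tau_j$, and the opening time of $e$, if it has one.

*Lemma 6:* For either version of Algorithm 1 and every such choice,

$$\sum_{e\in E}\Gamma_e\theta_e(\tau_e)^2\le QC,\qquad Q:=8\eta+13\sigma^2+110R\Lambda^2(\varepsilon+2\sigma\lambda).$$

*Proof:* Let $u_i=\dot\theta_i-v_S$ for $i\in S$, and let $U_e(s)=\Gamma_e(1-\cos s)-f_es$. Between actions, (1) becomes

$$M_i\dot u_i+D_iu_i=g_i-\sum_{j\in N_t(i)}\big(\Gamma_{ij}\sin(\theta_i-\theta_j)-f_{ij}\big).\qquad(8)$$

Define the stopped energy

$$H(t)=\tfrac12\sum_iM_iu_i(\min\{t,\tau_i\})^2+\sum_{e\in E}U_e\big(\theta_e(\min\{t,\tau_e\})\big).$$

It is continuous, because $u_i$ does not jump when $M_i>0$. Let $\hat g_i(t)=g_i(t)$ for $0<t<\tau_i$, and let $\hat g_i(t)=0$ otherwise.

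Between actions, the nodes with $\tau_i>t$ form a union of cells. The lines with $\tau_e>t$ are exactly the lines in service in those cells. Multiplying (8) by $u_i$, summing over these cells, and using $g(S)=0$, we obtain $\dot H\le\hat g^{\mathsf T}\dot\theta$. Integration by parts gives

$$H(T)-H(0)\le-\int\theta^{\mathsf T}d\hat g,\qquad(9)$$

where the integral includes the jumps at $0$ and $T$.

Every increment of $\hat g$ sums to zero on each cell of a partition whose cells have spread at most $R$ at that moment. At time zero, use the cells present after all actions. Between actions, use the current cells. For a jump at $t>0$, use the cells present just before $t$, whose spreads are at most $R$ by continuity.

Subtracting the midpoint of the angles on each cell, we see that the right side of (9) is at most $R/2$ times the variation of $\hat g$. That variation is at most $2J$. Hence $H(T)\le H(0)+RJ$.

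For $|s|\le\pi/2$, we have $1-\cos s\ge2s^2/5$ and $\sigma|s|\le s^2/5+5\sigma^2/4$. All stopped line angles have magnitude at most $\gamma$, and $u_i(0)=\dot\theta_i(0)$ whenever $M_i>0$. Consequently,

$$H(T)\ge\tfrac15\sum_e\Gamma_e\theta_e(\tau_e)^2-\tfrac54\sigma^2C,\qquad H(0)\le\tfrac32W+\tfrac54\sigma^2C.$$

The result follows from Lemmas 4 and 5. ■

The following theorem is the main result. For Algorithm 1, set $\kappa=1$. For the isolating variant, set $\kappa=\max_{(i,j)\in E}\min\{d_i,d_j\}/\Gamma_{ij}$.

*Theorem 1:* Consider any network (1) of severity $(\eta,\sigma,\varepsilon)$. Let $a=\kappa/\gamma^2$ and, with $1/0=\infty$,

$$R=\min\left\{\frac1{880a\Lambda^2\sigma},\ \left(\frac{\Lambda^2}{\varepsilon}\right)^{1/3}\right\}.$$

Then either version of Algorithm 1 is safe, every final island synchronizes, and

$$\lambda\le K\left[\eta+(\Lambda^4\sigma)^2+(\Lambda^4\varepsilon)^{2/3}\right],\qquad(10)$$

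where $K$ depends only on $\gamma$ and $\kappa$. The final islands have total imbalance $\sum_S|p(S)|\le(\varepsilon+2\sigma\lambda)C$.

*Proof:* Safety was shown above. Lemma 1 gives synchronization, and Lemma 4 bounds the imbalance.

Apply Lemma 6 with the empty family and $T$ after the last action. Each line that triggers step 7 has $|\theta_e(\tau_e)|=\gamma$ and causes capacity at most $\kappa\Gamma_e$ to be opened. Thus step 7 contributes at most $aQ$ to the loss.

We next verify the hypotheses of Lemma 3 with $\beta=C\sqrt Q$. Take a family of sweep splits with disjoint small sides $A_k$. Let $E_k$ be the lines that meet $A_k$ and are in service just before its split. A line between two of the sets $A_k$ has been opened by the end of the earlier split. Hence the sets $E_k$ are disjoint, and $\tau_e=t_k$ on $E_k$. By (3), Cauchy–Schwarz, and Lemma 6, the values $b(y)$ sum to at most

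$$\sum_e\Gamma_e|\theta_e(\tau_e)|\le C\sqrt Q.$$

For a single split, the same estimate bounds $b(y_0)$, using the empty family and taking $T$ to be the time of that split. Therefore

$$\lambda\le aQ+\frac{3\Lambda^2\sqrt Q}{R}\le2aQ+\frac{9\Lambda^4}{4aR^2}.\qquad(11)$$

The term of $2aQ$ that contains $\lambda$ is $440aR\Lambda^2\sigma\lambda\le\lambda/2$. Absorbing it gives

$$\lambda\le4a\left(8\eta+13\sigma^2+110R\Lambda^2\varepsilon\right)+\frac{9\Lambda^4}{2aR^2}.$$

The choice of $R$ yields (10). ■

For a given network, one setting of $R$ covers all disturbances of the given severity. The rule does not need to know where the fault occurred.

### C. Islanding Without Internal Line Openings

For bounded degrees and comparable capacities, $\kappa$ is bounded, so a valid strategy attains (10). We next give valid strategies whose loss does not depend on $\kappa$.

*Theorem 2:* Every network (1) of severity $(\eta,\sigma,\varepsilon)$ has a safe valid strategy with

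$$\lambda\le K\left[\Lambda^2\sqrt\eta+\Lambda^6\sigma+\Lambda^3\sqrt\varepsilon\right],\qquad(12)$$

where $K$ depends only on $\gamma$. Algorithm 1 with $R=\gamma$ is such a strategy. If all inertias are zero, there is also such a strategy that acts only at time zero. It is computed by sorting and by solving at most $2n$ convex programs.

*Proof:* If $R=\gamma$, step 7 is never reached, so the strategy is valid. The proof of (11) gives $\lambda^2\le9\Lambda^4Q/\gamma^2$. Solving this quadratic inequality in $\lambda$ gives (12).

Now let $M=0$ and $R=\gamma/3$. First partition the nodes by placing their initial angles in consecutive half-open intervals of length $R$. A uniformly random offset cuts $e$ with probability at most $|\theta_e(0)|/R$. By Cauchy–Schwarz, the best offset has loss at most $\sqrt{5\eta/2}/R$.

Define $s(u)=\sin u$ for $|u|\le\gamma$ and $s(u)=u\sin\gamma/\gamma$ otherwise. This function is Lipschitz, odd, and strictly increasing, and $|u|\le2|s(u)|$.

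Repeat the following steps. Split every cell into its connected components, which costs nothing. On each new cell $S$, solve (2) with $s$ in place of $\sin$ and call the solution $\phi^S$. It exists because it minimizes a convex function that is coercive modulo shifts. If $\phi^S$ has spread at least $R$, apply a sweep split with $\phi=\phi^S$. Stop when no cell can be split in this way. Fewer than $2n$ cells are formed.

At a sweep split, sum the equations over $A_u$, for $u\ge y$. Lemma 4 gives

$$\sum_{e\in\partial A_u}\Gamma_es(|\phi_e|)=|p(A_u)-D(A_u)\omega_S|\le\mu(A_y)+\sigma\Gamma(\partial A_u).$$

Integrating over $u\in[y,y_1]$, we obtain $\sum_e\Gamma_e\xi_e(y)^2\le R\mu(A_y)+2\sigma b(y)$. By (3) and Cauchy–Schwarz, $b(y)^2\le d(A_y)\big(R\mu(A_y)+2\sigma b(y)\big)$. Hence, for all $y\in[y_0,y_1)$,

$$b(y)\le\sqrt{R\,d(A_y)\mu(A_y)}+2\sigma d(A_y).$$

Since $d(V)=2C$, Lemma 3 applies with $\beta=\sqrt{2RC\mu(V)}+4\sigma C$. With Lemma 4, this gives

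$$\lambda\le\frac{\sqrt{5\eta/2}}R+\frac{3\Lambda^2}R\left(2\sqrt{R\Lambda(\varepsilon+2\sigma\lambda)}+4\sigma\right),$$

which implies (12).

To prove safety, run the dynamics on a final cell with $s$ in place of $\sin$, and let $w_i=\theta_i-\phi_i^S-\omega_St$. Then

$$D_i\dot w_i=-\sum_j\Gamma_{ij}\left[s(\theta_i-\theta_j)-s(\phi^S_i-\phi^S_j)\right].$$

Since $s$ is increasing, $\max w$ cannot increase and $\min w$ cannot decrease. The spread of $w$ stays below $2R$, so the spread of $\theta$ stays below $3R=\gamma$. This trajectory therefore solves (1) and is safe. ■

## V. Optimality of the Bounds

This section shows that the exponents of $\eta$, $\sigma$, and $\varepsilon$ cannot be improved. All examples have $M_i=0$ and $D_i=1$. Unless stated otherwise, $\theta(0)=0$.

### A. General Capacities

For $\ell\ge2$, a *necklace* with $N$ blocks has nodes $0,\ldots,N\ell$. Its *backbone* lines $(i,i+1)$ have capacity $1$, and its *chords* $(k\ell,(k+1)\ell)$ have capacity $1/\ell$. Thus $C=N(\ell+1/\ell)$. A *block* consists of a chord and the $\ell$ backbone lines that it spans. It is *intact* if none of them is ever opened.

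In the limiting state of a safe strategy, let $F_i$ be the total flow from $\{0,\ldots,i\}$ to the remaining nodes. In block $k$, the *mirror* of index $i\in\{k\ell,\ldots,(k+1)\ell-1\}$ is $i'=(2k+1)\ell-1-i$.

*Lemma 7:* If a block is intact and $F_i+F_{i'}=2\bar F$ for all its indices, then $|\bar F|<3/\ell$.

*Proof:* Let $\psi$ be the chord flow, so that $|\psi|\le1/\ell$. The backbone angles are $\arcsin(F_i-\psi)$. Since $\arcsin$ is odd with slope at least one, two mirror angles have a sum with the sign of $\bar F-\psi$ and magnitude at least $2|\bar F-\psi|$. The backbone angles add up to the chord angle. Hence $\ell|\bar F-\psi|\le\gamma<2$. ■

*Theorem 3:* There is an absolute constant $c>0$ with the following property. For all $\eta,\sigma\in[0,1]$ and $\varepsilon\in(0,1]$, there is a network with $O(1/\varepsilon)$ nodes and severity $(\eta,\sigma,\varepsilon)$ on which every safe strategy has

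$$\lambda\ge c\,(\eta+\sigma^2+\varepsilon^{2/3}).$$

There is also such a network on which every safe valid strategy has

$$\lambda\ge c\,(\sqrt\eta+\sigma+\sqrt\varepsilon).$$

*Proof:* It suffices to force the largest term in each sum. When that term involves $\eta$ or $\sigma$, the corresponding parameter is at least $\varepsilon$. The examples below then have $O(1/\varepsilon)$ nodes. Note that a valid strategy can open a chord only if it also opens a backbone line of the same block.

*Mismatch.* Let $p_0=3/\ell$, $p_{N\ell}=-3/\ell$, and $p_i=0$ elsewhere, and take $f=0$. If no backbone line is opened, then $F_i=3/\ell$ for all $i$. By Lemma 7, every chord must then be opened.

For $N=\ell=\lceil(6/\varepsilon)^{1/3}\rceil$, we have $\|p\|_1\le\varepsilon C$. One backbone line and all $\ell$ chords have the same capacity, so $\lambda\ge1/(\ell^2+1)$. For valid strategies, take $N=1$ and $\ell=\lceil(6/\varepsilon)^{1/2}\rceil$. A backbone line must be opened, so $\lambda\ge1/(\ell+1)$.

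*Energy.* Let $N=1$, $p=0$, $\ell=\lceil(3/\eta)^{1/2}\rceil$, and $\theta_i(0)=\gamma i/\ell$. Then $W\le\gamma^2/\ell\le\eta C$. The chord is at its limit and must be opened. This gives $\lambda\ge1/(\ell^2+1)$, and $\lambda\ge1/(\ell+1)$ for valid strategies.

*Base loading.* Let $\ell=2\lceil15/\sigma\rceil$ and $N=\max\{7,\lceil1/(\varepsilon\ell)\rceil\}$. Set $f_{i,i+1}=(-1)^i\sigma$, with no flow on the chords. Let

$$p_0=0,\qquad p_i=2(-1)^i\sigma\quad(0<i<N\ell),\qquad p_{N\ell}=\sigma.$$

The only nonzero mismatch is $r_0=-\sigma$, and $\sigma\le\varepsilon C$.

Suppose that a safe strategy opens $B$ backbone lines and $B'$ chords. Each final island has $|p(S)|=k_S\sigma$ for an integer $k_S$. Since $p(S)$ is $r(S)$ plus the flow $f$ leaving $S$, we have $\sum_Sk_S\le1+2B$.

On an intact block of $S$, equation (2) gives

$$F_i=p(S\cap[0,i])-\omega_S\,|S\cap[0,i]|.$$

Along the block, $p(S\cap[0,i])-(-1)^i\sigma$ is a constant odd multiple $o\sigma$ of $\sigma$. The count $|S\cap[0,i]|$ is affine in $i$, with some mean $\bar m\in[0,|S|]$. Mirror indices have opposite parity, so Lemma 7 applies and gives

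$$|o\sigma-\omega_S\bar m|<3/\ell\le\sigma/10.$$

Thus $k_S\ge1$, and $k_S\bar m/|S|$ lies within $1/10$ of an odd integer. This confines $\bar m$ to at most $k_S$ intervals, each of length $|S|/(5k_S)$. Distinct intact blocks of $S$ have values of $\bar m$ at least $\ell$ apart. So $S$ contains at most $k_S+|S|/(5\ell)$ intact blocks.

At most $B+B'$ blocks are not intact. Summing over the islands,

$$N\le B+B'+1+2B+\frac{N\ell+1}{5\ell},$$

and hence $3B+B'\ge4N/5-2\ge N/2$. The opened capacity is $B+B'/\ell\ge N/(2\ell)$, so $\lambda\ge1/(2\ell^2+2)$. For valid strategies, $B'\le B$ gives $B\ge N/8$ and $\lambda\ge1/(8\ell+8)$. ■

For $\sigma<\sin\gamma$, the last example is a network with a safe operating point that loses the single generator at node $0$. The argument holds for every $N\ge7$ and every initial state. Thus one outage can force the loss of a fraction of order $\sigma^2$ of an arbitrarily large network, whatever switching is used.

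### B. Unit Capacities

The exponent $2/3$ does not depend on the presence of weak lines.

*Proposition 1:* For a sequence of values $\varepsilon\to0$, there are networks with unit capacities, degree at most four, and severity $(0,0,\varepsilon)$ on which every safe strategy has $\lambda=\Omega\big((\varepsilon/\ln(1/\varepsilon))^{2/3}\big)$.

*Proof:* Let $\ell=2^m$ with $m\ge3$. Take $\ell$ disjoint paths of $\ell^2$ lines each. Divide them into $\ell$ blocks, each containing one segment of length $\ell$ from every path. Add to each block a complete binary tree with $2\ell$ leaves. The leaves of its left subtree are the left ends of the segments, and those of its right subtree are the right ends. Then $\ell^3\le C\le5\ell^3$.

Let $F=24(m+2)$. Inject $F/\ell$ at the first node of each path and $-F/\ell$ at the last. We may take $\varepsilon=2F/\ell^3$.

Suppose that fewer than $\ell/4$ lines are opened. Then some block is intact, and its island $S$ contains at least $3\ell/4$ entire paths. Hence $|p(S)|\le F/4$ and $|\omega_S|\le F/(3\ell^3)$. Consider the cut formed by the first line of each segment of this block and one line at the root of its tree. By (2), it carries flow at least $3F/4-F/4=F/2$.

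The ends of each segment are joined through the tree by $2(m+1)$ lines, so their angles differ by less than $4(m+1)$. Some line of the segment therefore carries forward flow less than $4(m+1)/\ell$. The flows along a segment differ by at most $\ell|\omega_S|$. So the cut carries at most

$$1+4(m+1)+\ell^2|\omega_S|<F/6+F/3=F/2,$$

a contradiction. Therefore $\lambda\ge1/(20\ell^2)$. ■

## VI. Case Study: A Cascade Without Islanding

We compare Algorithm 1 with *protection alone*, which opens a line exactly when it reaches its limit.

*Proposition 2:* For every even $n\ge4$, there is a network of severity $(0,0,2/n)$ on which the loss of protection alone is at least a positive constant depending only on $\gamma$. On the same network, Algorithm 1 has loss $O(n^{-2/3}\log^{8/3}n)$.

*Proof:* Let $F=(\sin\gamma)/2$, $k=\lceil2/F\rceil$, and $\alpha=F/(2k)$. Take a ladder with $N=n/2$ rungs of capacity $\alpha$ and rail lines of capacity $1$. Let $M_i=0$, $D_i=1$, and $\theta(0)=0$. Inject $F$ and $-F$ at the two ends of the first rung. The severity is as stated, and Theorem 1 gives the bound for Algorithm 1.

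Under protection alone, the two rails have opposite angles. Let $\theta_1,\ldots,\theta_N$ be the angles on the rail with the source. Until a rail line trips, $\dot\theta$ obeys a linear system with nonnegative off-diagonal coefficients. It starts nonnegative, and a rung trip at $2\theta_i=\gamma$ increases $\dot\theta_i$. Hence $\dot\theta\ge0$ and $\theta\ge0$.

Let $\chi_j$ indicate that rung $j$ is in service. The rail flows satisfy

$$\sin(\theta_i-\theta_{i+1})=F-\sum_{j\le i}(\dot\theta_j+\alpha\chi_j\sin2\theta_j)=\sum_{j>i}(\dot\theta_j+\alpha\chi_j\sin2\theta_j).$$

They lie in $[0,F]$, so no rail line ever trips.

Suppose that some rung survives, and let $j$ be the first. By Lemma 1, the network converges to an equilibrium. Each rung carries at most $\alpha$, so flow at least $F/2$ remains on the rail after each of the nodes $j,\ldots,j+k-1$. This forces $j+k\le N$ and $\theta_j\ge\theta_j-\theta_{j+k}\ge kF/2\ge1$, contradicting $2\theta_j\le\gamma$. All rungs therefore trip, and $\lambda\ge\alpha/(2+\alpha)$. ■

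## VII. Conclusions

This paper determined the worst-case cost of stable islanding for the lossless swing equations, up to powers of $\Lambda$. The fraction of capacity lost is $\eta+\sigma^2+\varepsilon^{2/3}$ for general switching, and $\sqrt\eta+\sigma+\sqrt\varepsilon$ when lines are opened only between islands. Both rates are attained by limiting the angle spread.

The guarantees concern the worst case and are not approximation ratios for individual instances. The constants and logarithmic factors are too large to give useful numerical estimates for standard test systems, and we do not know whether the logarithms are necessary. Line losses, voltage dynamics, switching delays, and a single-stage strategy for networks with inertia remain open.
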